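\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\bar R}
\newcommand{\Lp}[2]{\| #1 \|_{L^{#2}}}

\title{Sharp Finite Sample Bounds on the Generalization Error of Multi-Step Gradient Descent in In-Context Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on the prompt is a standard model of in-context learning, with one step for each layer of linear attention. For well-specified linear regression with $N$ Gaussian examples in dimension $n$, Duraisamy bounded the generalization error of a single unit step. That bound has explicit constants and grows as $\delta^{-1/2}$ in the failure probability $\delta$. This work gives a bound, also with explicit constants and for all $n$ and $N$, that covers any number $k$ of steps. It holds simultaneously for all step sizes, including those chosen from the prompt. With $d=\min(n,N)$, it identifies the $(1-\delta)$-quantile of the error, including the leading constant, whenever $k^3\log(1/\delta)\ll d$. For $k^3\le d$, the worst-case inflation of the error passes through three regimes as $\delta$ decreases, and a matching lower bound is proved in each. In particular, the error concentrates uniformly over step sizes and tasks if and only if $k\ll d^{1/3}$. The analysis rests on an exact representation of the error by $O(k)$ independent scalar random variables. For a single step, a bound with small constants and optimal order in every parameter is also given.
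\end{abstract}

\section{Introduction}

A Transformer can solve a new regression task from examples placed in its prompt. One explanation is that its forward pass runs an optimizer on these examples. A layer of linear attention can carry out a step of gradient descent~\cite{vonoswald}, and such a step is optimal for a single layer~\cite{mahankali}. Deep and looped models can carry out several steps, with step sizes set by training~\cite{ahn,gatmiry}. A guarantee for such predictors should therefore allow many steps and make no assumption on the step sizes.

We use the setting of Duraisamy~\cite{duraisamy}. The prompt consists of $X\in\reals^{n\times N}$ and $y=X^Tw_1+\sigma z$, where $X$ and $z\in\reals^N$ have independent standard normal entries. The initial weight is $w_0$, and $b\triangleq w_1-w_0$. We exclude the trivial case $b=0$, $\sigma=0$. After $k$ steps on the loss $\|y-X^Tw\|^2/(2N)$, with step sizes $\eta_1,\dots,\eta_k$, the weight is
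\begin{equation}\label{eq:wq}
w_q\triangleq w_0+\frac1N\,q(S)X(y-X^Tw_0),\qquad S\triangleq \frac{XX^T}{N},
\end{equation}
where $1-\lambda q(\lambda)=\prod_{j}(1-\eta_j\lambda)$. We allow every real polynomial $q$ of degree less than $k$, and always write $f(\lambda)\triangleq1-\lambda q(\lambda)$. The polynomial may depend on the prompt, so momentum, line search, early stopping and conjugate gradients are included. For an independent test pair $(\hat x,\hat y)$ from the same model, the generalization error and its conditional mean are
\[
\ell\triangleq(\hat y-w_q^T\hat x)^2,\qquad R(q)\triangleq\E[\ell\mid X,y]=\sigma^2+\|w_1-w_q\|^2 .
\]
Throughout, $d\triangleq\min(n,N)$, $D\triangleq\max(n,N)$, $a\triangleq\sqrt{n/N}$, and $G$ is a standard normal variable.

For $k=1$ and $\eta_1=1$, Theorem 3.1 of~\cite{duraisamy} states that $\ell\le\E[\ell]+\sqrt{V/\delta}$ with probability at least $1-\delta$, where the variance $V$ is computed exactly. Other results reach more steps, but are asymptotic or leave constants unspecified. The limiting error of a fixed method is a Marchenko--Pastur integral~\cite{ali,pedregosa,halting}. Bellec \& Tan~\cite{bellec} estimate the error at a fixed iteration, and Patil et al.~\cite{patil} construct asymptotic prediction intervals. Kim et al.~\cite{kim} determine the risk for a constant step size up to constant factors and a concentration term. Ding \& Trogdon~\cite{ding} analyze Krylov methods for up to $d^{1/6-\epsilon}$ iterations when $n$ and $N$ are proportional. Several of these works allow general covariances, which we do not. Our aim is a bound that is explicit, uniform over methods, and sharp in $k$, $d$ and $\delta$ together.

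Section~\ref{sec:law} derives the exact distribution of the error. Section~\ref{sec:bounds} contains the main bound, and Section~\ref{sec:lower} shows that it is sharp. Section~\ref{sec:one} returns to a single step and compares directly with~\cite{duraisamy}. Section~\ref{sec:conclusions} discusses related work and limitations. Polynomial identities and two moment inequalities are collected in the Appendix, and are cited as Items 1--5.

\section{Distribution of the Generalization Error}\label{sec:law}

Given the prompt, $\hat y-w_q^T\hat x$ is a centered normal variable with variance $R(q)$. Hence
\begin{equation}\label{eq:RG}
\ell=R(q)\,G^2,\qquad G\text{ independent of the prompt},
\end{equation}
and it remains to describe $R$. We write $\chi_j$ for a chi variable with $j$ degrees of freedom, with $\chi_0=0$, and $e_0,e_1,\dots$ for the coordinate vectors.

\begin{theorem}[Exact Distribution]\label{thm:law}
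Let $T=(T_{ij})_{i,j\ge0}$ be tridiagonal with independent entries
\[
T_{i,i+1}\sim\chi_{(D-i-1)_+},\qquad T_{i+1,i}\sim\chi_{(d-i-1)_+},\qquad T_{ii}\sim\mathcal N(0,1)\ \ (i<d),
\]
and $T_{ii}=0$ for $i\ge d$. Independently, let $\chi_*\sim\chi_D$ and $\beta\sim\mathrm{Beta}(\frac d2,\frac{n-d}2)$, with $\beta=1$ if $n=d$. Then, jointly over all polynomials $q$, $R(q)$ has the distribution of
\begin{equation}\label{eq:law}
\sigma^2+\|b\|^2(1-\beta)+\Big\|\,\|b\|\sqrt\beta\,f\Big(\frac{TT^T}N\Big)e_0-\frac{\sigma\chi_*}N\,q\Big(\frac{TT^T}N\Big)Te_0\Big\|^2 .
\end{equation}
\end{theorem}

\noindent\emph{Note:} For $k$ steps, only rows $0,\dots,2k$ of $T$ enter, whatever the values of $n$ and $N$. The theorem is a version, with two starting vectors, of the bidiagonal model of~\cite{silverstein,dumitriu}. The reduction is the tridiagonalization of Saunders et al.~\cite{ssy}, started from the signal and the noise.

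\begin{proof}
From \eqref{eq:wq}, $w_1-w_q=f(S)b-\frac\sigma Nq(S)Xz$. For orthogonal $O_1,O_2$, the norm of this vector is unchanged, for every $q$, when $(X,b,z)$ is replaced by $(O_1XO_2^T,O_1b,O_2z)$.

Suppose $n\le N$. Rotate so that $b=\|b\|e_0$ and $z=\chi_*e_0$. The matrix $X$ remains standard normal and independent of $\chi_*$. Next use rotations that fix $e_0$ to bring the first row of $X$ to $(T_{00},T_{01},0,\dots)$ and the first column to $(T_{00},T_{10},0,\dots)^T$. These rotations depend only on that row and column. The remaining $(d-1)\times(D-1)$ block is therefore standard normal and independent of them. Repeat the procedure on this block. Its rotations fix its own first coordinate vectors, so the finished row and column are not disturbed. This produces the first $d$ rows of $T$. They share no nonzero column with the later rows, so the later rows do not affect \eqref{eq:law}.

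Suppose $n>N$. Write $X=OH^{1/2}$ with $H=X^TX$, where $O$ is a uniformly distributed orthonormal $N$-frame independent of $H$. Since $f(0)=1$,
\[
w_1-w_q=(I-OO^T)b+O\Big[f(H/N)O^Tb-\frac\sigma Nq(H/N)H^{1/2}z\Big].
\]
The two terms are orthogonal, and $\|O^Tb\|^2=\|b\|^2\beta$. The pair $(H,H^{1/2}z)$ is distributed as $(X'X'^T,X'z')$ for standard normal $X'\in\reals^{d\times D}$ and $z'\in\reals^D$. Conditionally on $O^Tb$, the preceding reduction applies to $X'$.
\end{proof}

The error will be compared with a deterministic quantity. Put $\lambda(x)\triangleq1+a^2+ax$, and let $\omega(dx)\triangleq\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$. In the variable $x$, the Marchenko--Pastur law is the probability measure
\begin{equation}\label{eq:MP}
\nu_a(dx)\triangleq(1-a^{-2})_+\,\delta_{-a-1/a}(dx)+\frac{\omega(dx)}{1+a^2+ax}.
\end{equation}
Define
\begin{equation}\label{eq:Rbar}
\Rb(q)\triangleq\sigma^2+\|b\|^2\int f(\lambda(x))^2\,\nu_a(dx)+\sigma^2\frac nN\int q(\lambda(x))^2\,\omega(dx).
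\end{equation}
The two integrals are the systematic and noise components. This is the usual limiting expression~\cite{ali,halting}, evaluated at the given $n$ and $N$. For one step it equals
\[
\|b\|^2\Big((1-\eta)^2+\eta^2\frac nN\Big)+\sigma^2\Big(1+\eta^2\frac nN\Big),
\]
which differs from the exact mean in~\cite{duraisamy} by $\eta^2\|b\|^2/N$.

\section{Bounds}\label{sec:bounds}

We now bound the largest relative deviation among all $k$-step methods,
\[
\mathcal E_k\triangleq\sup_{\deg q<k}\Big|\sqrt{R(q)/\Rb(q)}-1\Big| .
\]
Define $\zeta_\delta$ by $P(G^2>\zeta_\delta)=\delta$, so that $\zeta_\delta\le2\log(1/\delta)$. The rate that governs $\mathcal E_k$ is
\begin{equation}\label{eq:Psi}
\Psi(t)\triangleq
\begin{cases}
\sqrt{k^3t/d}, & t\le d/k^3,\\
k\,(t/d)^{1/3}, & d/k^3\le t\le d,\\
k\log(et/d), & t\ge d .
\end{cases}
\end{equation}

\begin{theorem}[Bounds on Generalization Error]\label{thm:main}
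Let $n,N,k\ge1$ be arbitrary. For an even integer $p\ge2$, put $h\triangleq\sqrt{pk/d}$. Then
\begin{equation}\label{eq:moment}
\Lp{\mathcal E_k}{p}\le\epsilon_p\triangleq27\,kh\,(1+5h)^{2k}\,e^{12kh/p}.
\end{equation}
Let $\epsilon(\delta)\triangleq\min_{p\ \mathrm{even}}\delta^{-1/p}\epsilon_p$. With probability at least $1-\delta$, every $q$ of degree less than $k$ satisfies
\begin{equation}\label{eq:uniform}
(1-\epsilon(\delta))_+^2\,\Rb(q)\le R(q)\le(1+\epsilon(\delta))^2\,\Rb(q).
\end{equation}
For any such $q$, possibly chosen from the prompt, and any $\delta,\delta'\in(0,1)$,
\begin{align}
P\big(\ell>(1+\epsilon(\delta'))^2\,\zeta_\delta\,\Rb(q)\big)&\le\delta+\delta',\label{eq:up}\\
P\big(\ell\ge(1-\epsilon(\delta'))_+^2\,\zeta_\delta\,\Rb(q)\big)&\ge\delta(1-\delta').\label{eq:down}
\end{align}
Finally, if $k^3\le d$ and $t\ge1$, then
\begin{equation}\label{eq:closed}
\epsilon(e^{-t})\le104\,\Psi(t)\,e^{24\Psi(t)}\le e^{128\Psi(t)}-1 .
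\end{equation}
\end{theorem}

\noindent\emph{Note:} Suppose $\delta\le1/2$ and $k^3\log(1/\delta)/d\to0$. Take $\delta'=\delta^A$ with $A\to\infty$ slowly. Then \eqref{eq:up} and \eqref{eq:down} show that the $(1-\delta)$-quantile of $\ell/\Rb(q)$ is $(1+o(1))\zeta_\delta$, so the leading constant is exact. No condition is placed on the step sizes, the signal-to-noise ratio or $n/N$. In particular, $n=N$ is allowed. For a fixed $q$, we also have $|\sqrt{\E[\ell]/\Rb(q)}-1|\le\epsilon_2$, so $\Rb(q)$ may be replaced by $\E[\ell]$ in this limit.

\medskip
\noindent\emph{Note:} With $m$ outputs and a common $q$, the quantities $R$ and $\Rb$ are sums over outputs. Let $\mathcal E_{k,i}$ be the deviation for output $i$. Then $(\sqrt{R/\Rb}-1)^2$ is at most the larger of two averages of the $\mathcal E_{k,i}^2$, one with equal weights and one with weights proportional to $\|b_i\|^2$. By Minkowski's inequality and a union bound, \eqref{eq:uniform} holds for every $m$ with $\epsilon(\delta/2)$ in place of $\epsilon(\delta)$.

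\begin{proof}
We work with the representation \eqref{eq:law}. The plan is to reduce all methods to one matrix $M$, and then to show that $M$ is close to the identity.

\medskip\noindent\textbf{Reduction to one matrix.}
Let $U_{-1}=0$, $U_0=1$ and $U_{j+1}=xU_j-U_{j-1}$ be the Chebyshev polynomials, which are orthonormal for $\omega$. Put $\rho\triangleq\sqrt{d/D}\le1$ and $\phi_j\triangleq U_j+\rho U_{j-1}$. The $\phi_j$ are orthonormal for $\nu_\rho$ (Item 1).

Let $\bar T$ have superdiagonal $\sqrt D$, subdiagonal $\sqrt d$, and zeros elsewhere. Define
\[
J\triangleq\frac{TT^T-(d+D)I}{\sqrt{dD}},\qquad \bar J\triangleq\frac{\bar T\bar T^T-(d+D)I}{\sqrt{dD}} .
\]
Then $TT^T/N=\lambda(J)$. Also $\bar Je_0=e_2-\rho e_0$, $\bar Je_1=e_3$, and $\bar Je_i=e_{i+2}+e_{i-2}$ for $i\ge2$. Hence
\begin{equation}\label{eq:free}
\phi_j(\bar J)e_0=e_{2j},\qquad U_j(\bar J)e_1=e_{2j+1}.
\end{equation}
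The random counterparts of these vectors are
\[
u_{2j}\triangleq\phi_j(J)e_0,\qquad u_{2j+1}\triangleq U_j(J)\frac{\chi_*Te_0}{\sqrt{dD}} .
\]
The vector $u_i$ is supported on coordinates $0,\dots,i$. Thus $M\triangleq[u_0\ \cdots\ u_{2k}]$ can be viewed as a square upper triangular matrix.

Given $q$, define $\alpha\in\reals^{2k+1}$ by the expansions
\[
\|b\|\sqrt{d/n}\,f(\lambda(x))=\sum_{j\le k}\alpha_{2j}\phi_j(x),\qquad-\sigma a\,q(\lambda(x))=\sum_{j<k}\alpha_{2j+1}U_j(x).
\]
By \eqref{eq:MP}, $\nu_a$ is $\frac dn\nu_\rho$ plus an atom of mass $1-\frac dn$ at $\lambda=0$. Therefore
\[
\Rb(q)=\sigma^2+\|b\|^2\Big(1-\frac dn\Big)+\|\alpha\|^2,\qquad R(q)=\sigma^2+\|b\|^2(1-\beta)+\|M\Gamma\alpha\|^2,
\]
where $\Gamma$ multiplies the even coordinates by $\sqrt{\beta n/d}$.

Let $\xi$ be the distance between $(\sqrt\beta,\sqrt{1-\beta})$ and $(\sqrt{d/n},\sqrt{1-d/n})$. It vanishes if $n\le N$. If $n>N$, Item 2 gives $\Rb(q)\ge\|b\|^2/(k+1)$. In both cases the triangle inequality yields
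\[
\mathcal E_k\le\sqrt{k+1}\,\xi+\sqrt{n/d}\,\xi+\big(1+\sqrt{n/d}\,\xi\big)\|M-I\|_F .
\]
The two unit vectors defining $\xi$ are the normalizations of an independent pair $(\chi_d,\chi_{n-d})$ and of $(\sqrt d,\sqrt{n-d})$. So $\xi$ is at most $2/\sqrt n$ times the distance between these pairs, and Item 4 gives $\Lp{\xi}{p}\le2\sqrt{p/n}$. Since $\xi$ and $M$ are independent,
\begin{equation}\label{eq:reduce}
\Lp{\mathcal E_k}{p}\le5h+(1+2h)\,\big\|\,\|M-I\|_F\big\|_{L^p}.
\end{equation}

\medskip\noindent\textbf{Expansion of $M-I$.}
Let $\Delta\triangleq T-\bar T$ and $E\triangleq J-\bar J$. Then
\begin{equation}\label{eq:five}
E_{ji}=\frac{\Delta_{j,i+1}}{\sqrt d}+\frac{\Delta_{i,j+1}}{\sqrt d}+\frac{\Delta_{j,i-1}}{\sqrt D}+\frac{\Delta_{i,j-1}}{\sqrt D}+\frac1{\sqrt{dD}}\sum_{l}\Delta_{il}\Delta_{jl},
\end{equation}
where entries with a negative column index are zero. Adjoin to $\Delta$ a row $-1$ whose only entry is $\Delta_{-1,0}\triangleq\chi_*-\sqrt D$. For $i\ge-1$, let $g_i$ be the vector with coordinates \eqref{eq:five}, $j\ge0$. Thus $g_i=Ee_i$ for $i\ge0$, and direct substitution gives $g_{-1}=u_1-e_1$.

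Put $v_i\triangleq u_i-e_i$ and $v_{-1}=v_{-2}=0$. Then $v_0=0$ and $v_1=g_{-1}$. The three-term recurrence and \eqref{eq:free} give $v_{i+2}=Jv_i-v_{i-2}+g_i$ for $i\ge0$. Hence $v_i=\sum_lU_l(J)g_{i-2-2l}$, summed over $l\ge0$ with $i-2-2l\ge-1$.

Write $V_l\triangleq U_l(\bar J)$. Expanding the formal series $\sum_lU_l(J)s^l=((1+s^2)I-s\bar J-sE)^{-1}$ in powers of $E$ gives
\begin{equation}\label{eq:dyson}
v_i=\sum_{r\ge1}\ \sum_{l_1,\dots,l_r\ge0}V_{l_r}EV_{l_{r-1}}\cdots EV_{l_1}g_{i_0},\qquad i_0\triangleq i-2\Big(r+\sum_{j\le r}l_j\Big)\ge-1 .
\end{equation}
Each term has $r$ random factors, namely $g_{i_0}$ and $r-1$ copies of $E$. For $i\le2k$ we have $r+\sum_jl_j\le k$.

The matrix $E$ moves an index by at most $2$, and $V_l$ moves it by at most $2l$. So only entries of $\Delta$ with both indices at most $2k$ occur. These entries are independent. By Item 4 they satisfy the hypothesis of Item 5 with $\mu\triangleq4k/\sqrt d$. (For the diagonal entries this is immediate.)

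\medskip\noindent\textbf{Moments of the expansion.}
Fix a coordinate of $v_i$, the number $r$, and $l_1,\dots,l_{r-1}$. For each random factor, select one of the five terms in \eqref{eq:five} and set aside its scalar weight. Now sum over $l_r$ and over all intermediate indices. Keeping the sum over $l_r$ inside the norm preserves the cancellation between different starting indices $i_0$. The result is a homogeneous polynomial $F$ in the entries of $\Delta$, of degree $s$ between $r$ and $2r$.

List the entries of each monomial in order, starting from the factor $g_{i_0}$. In a quadratic term of \eqref{eq:five}, list $\Delta_{il}$ before $\Delta_{jl}$. The list determines both indices of every random factor, and hence $i_0$ and $l_r$. Its coefficient is thus a single product of entries of the matrices $V_l$, and has modulus at most $1$ by Item 3.

Each row and column of $\Delta$ has at most three entries, and each column of $V_l$ has at most $l+1$ nonzero entries (Item 3). Given the earlier entries of the list, the number of possibilities is therefore at most
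\begin{itemize}
\item $3(k-r+1-\sum_{j<r}l_j)$ for the first entry, which includes the choice of $l_r$;
\item $3(l_j+1)$ for the first entry of the factor that follows $V_{l_j}$, $j<r$;
\item $3$ for the second entry of a quadratic term.
\end{itemize}
These numbers add up to at most $3k+3r\le6k$. Item 5 gives
\[
\Lp{F}{p}\le(6pk)^{s/2}\exp\Big(\frac{8k}{\sqrt d}\sqrt{\frac{6k}{ep}}\Big)\le(6pk)^{s/2}e^{12kh/p}.
\]
Restore the weights and sum over the five selections. Each random factor then contributes at most $\gamma\triangleq4\sqrt6\,h+6h^2$. There are at most $\binom{k-1}{r-1}$ choices of $l_1,\dots,l_{r-1}$. So every entry of $M-I$ has $L^p$ norm at most
\[
e^{12kh/p}\sum_{r=1}^k\binom{k-1}{r-1}\gamma^r=\gamma(1+\gamma)^{k-1}e^{12kh/p}.
\]
At most $k(2k+3)\le5k^2$ entries are nonzero. Moreover $\sqrt5\,\gamma\le22h(1+h)$ and $1+\gamma\le(1+5h)^2$. Minkowski's inequality in $L^{p/2}$ gives
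\[
\big\|\,\|M-I\|_F\big\|_{L^p}\le22\,kh(1+h)(1+5h)^{2k-2}e^{12kh/p}.
\]
With \eqref{eq:reduce}, this proves \eqref{eq:moment}. Markov's inequality gives \eqref{eq:uniform}, and \eqref{eq:RG} then gives \eqref{eq:up} and \eqref{eq:down}.

\medskip\noindent\textbf{Choice of $p$.}
Let $k^3\le d$, $t\ge1$ and $\Psi=\Psi(t)$. In the three cases of \eqref{eq:Psi}, take $p_0=t$, $t/\Psi$ and $t/k$ respectively. Then $p_0\ge1$, so there is an even $p\in[p_0,2p_0]$. In every case
\[
t/p\le1+\Psi,\qquad 12kh/p\le8.5\sqrt{k^3/d}\le8.5\,\Psi .
\]
In the first two cases $kh\le\sqrt2\,\Psi$, so $kh(1+5h)^{2k}\le\sqrt2\,\Psi e^{10\sqrt2\,\Psi}$. In the third case $h\le\sqrt{2t/d}$. This gives $kh\le\sqrt2\,\Psi e^{\Psi/2}$ and $(1+5h)^{2k}\le(66t/d)^k\le e^{5\Psi}$, so the same estimate holds. Hence $e^{t/p}\epsilon_p\le104\,\Psi e^{24\Psi}$. Finally, $1+104\Psi e^{24\Psi}\le(1+104\Psi)e^{24\Psi}\le e^{128\Psi}$.
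\end{proof}

\section{Lower Bounds}\label{sec:lower}

All three regimes of \eqref{eq:Psi} are attained by plain gradient descent with a single schedule, fixed in advance. In this section and the next, $c$ and $C$ denote positive absolute constants. They are used only to establish sharpness.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $k\ge2$, $d\ge125$ and $\sigma=0$. There are step sizes $\eta_1,\dots,\eta_k>0$, depending only on $k$ and $n/N$, such that for every $t\ge C$,
\[
P\big(R\ge e^{c\Psi(t)}\Rb\big)\ge e^{-t},\qquad P\big(\ell\ge t\,e^{c\Psi(t)}\Rb\big)\ge e^{-2t}.
\]
\end{theorem}

\noindent\emph{Note:} If also $k^3\le d$, the worst-case upper $e^{-t}$-quantile of $\log(R/\Rb)$ therefore lies between $c\Psi(t)$ and $256\Psi(t)$. Taking $t$ constant shows that, for $\sigma=0$ and $d\to\infty$,
\[
\mathcal E_k\to0\text{ in probability}\quad\Longleftrightarrow\quad k^3/d\to0 .
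\]

\begin{proof}
The second inequality follows from the first, \eqref{eq:RG}, and $P(G^2\ge t)\ge e^{-t}$ for large $t$. For the first, assume $\|b\|=1$, and put $\theta\triangleq k^3t/d$ and $u\triangleq(t/d)^{1/3}$.

\medskip\noindent\textbf{The step sizes.}
Let $\psi_j\triangleq U_j+aU_{j-1}$ be the orthonormal polynomials of $\nu_a$, and let $K(x)\triangleq\sum_{j\le k}\psi_j(2)\psi_j(x)$. Every polynomial $Q$ of degree at most $k$ satisfies $\int QK\,d\nu_a=Q(2)$. In particular $\int K^2d\nu_a=K(2)$, and $K$ is the orthogonal polynomial of degree $k$ for the positive measure $(2-x)\nu_a$. Its zeros are thus real and lie in $(-a-1/a,2)$, where $\lambda>0$. Take the $\eta_j$ to be the reciprocals of the corresponding values of $\lambda$. Then $f(\lambda(x))$ is a multiple of $K(x)$.

For $\tau\ge0$, write $2+\tau=2\cosh\varphi$, so that $e^{\varphi}\ge1+\sqrt\tau$. By Jensen's inequality,
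\[
\frac{U_j(2+\tau)}{U_j(2)}=\frac1{j+1}\sum_{i=0}^j\cosh(|j-2i|\varphi)\ge\cosh\frac{j\varphi}2 .
\]
Hence $\psi_j(2+\tau)/\psi_j(2)$ is at least $1$ for all $j$, and at least $\cosh(k\varphi/6)$ for $j>k/2$. Since $\psi_j(2)=j+1+aj$ is increasing, the latter indices carry at least a third of $\sum_j\psi_j(2)^2$. Therefore
\begin{equation}\label{eq:growth}
\Lambda(\tau)\triangleq\frac{K(2+\tau)}{K(2)}\ge\frac23+\frac13\cosh\Big(\frac k6\log(1+\sqrt\tau)\Big),\qquad K(2)\ge\frac{(1+a)^2k^3}3\ge\frac{nk^3}{3d}.
\end{equation}

\medskip\noindent\textbf{A change of measure.}
For an integer $L\ge1$, put $r\triangleq1+\sqrt{t/(48LD)}$. The relative entropy of $r\chi_j$ with respect to $\chi_j$ is $j(\frac{r^2-1}2-\log r)\le j(r-1)^2$. The same formula holds for a normal entry, with $j=1$. Rows $0,\dots,2L$ of $T$ have at most $6LD$ degrees of freedom in total. Let $P'$ be the law obtained by multiplying these rows by $r$. Its relative entropy with respect to $P$ is at most $t/8$. By data processing, $P'(\mathcal A)\log(1/P(\mathcal A))\le t/8+\log2$ for every event $\mathcal A$. So for $t\ge6$,
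\begin{equation}\label{eq:tilt}
P'(\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad P(\mathcal A)\ge e^{-t/2}.
\end{equation}

\medskip\noindent\textbf{Large $\theta$.}
Assume $\theta\ge1$. We first push the top singular value of $X$ beyond $s_0\triangleq\sqrt d+\sqrt D$. Take $L=\max(5,\lceil75/u\rceil)$, so that $L^3\le d$ for $t\ge C$. Define the unit vectors
\[
v\triangleq\sqrt{\frac2{L+1}}\sum_{j=1}^L\sin\Big(\frac{j\pi}{L+1}\Big)e_{2j-1},\qquad v'\triangleq\frac{\bar T^Tv}{\|\bar T^Tv\|}.
\]
Since $\|\bar T^Tv\|^2=d+D+2\sqrt{dD}\cos\frac\pi{L+1}$, we have $v^T\bar Tv'\ge s_0-\pi^2\sqrt d/L^2$. By Item 4, $v^T(T-\bar T)v'$ has mean of modulus at most $8L/\sqrt d$ and variance at most $6/L$. Chebyshev's inequality and $L^3\le d$ show that, with probability at least $1/2$,
\[
v^TTv'\ge s_0-22\sqrt d/L^2\ge s_0/2 .
\]
On this event, because $uL\ge75$,
\[
r\,v^TTv'\ge s_0-\frac{22\sqrt d}{L^2}+\frac1{14}\sqrt{\frac tL}\ge s_0+\frac1{28}\sqrt{\frac tL}.
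\]
The vector $v$ is supported on the first $d$ rows of $T$, whose singular values are distributed as those of $X$. By \eqref{eq:tilt}, with probability at least $e^{-t/2}$ the top eigenvalue of $S$ equals $\lambda(2+\tau)$ with
\[
\tau\ge\frac1{14}\sqrt{\frac t{Ld}}\ge c\min(u^2,u^{3/2}).
\]
For such $\tau$, \eqref{eq:growth} gives $\Lambda(\tau)\ge\frac16e^{c\Psi(t)}$.

Let $\kappa$ be the squared component of $b$ along the top eigenvector of $S$. By rotational invariance, $\kappa$ is independent of the eigenvalues and is distributed as $G^2/(G^2+\chi_{n-1}^2)$. The event $\{G^2\ge t/2,\ \chi_{n-1}^2\le2n\}$ has probability at least $e^{-t/2}$ for $t\ge C$, and on it $\kappa\ge\min(t,n)/(5n)$. So with probability at least $e^{-t}$,
\[
\frac R{\Rb}\ge\kappa K(2)\Lambda(\tau)^2\ge\frac{k^3\min(t,n)}{15d}\Lambda(\tau)^2\ge\frac1{540}e^{2c\Psi(t)}.
\]
Since $\Psi(t)\ge\frac13\log\theta$, this proves the claim when $\theta$ exceeds an absolute constant $\Theta\ge1$.

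\medskip\noindent\textbf{Bounded $\theta$.}
Assume $\theta\le\Theta$, and take $L=k$. In \eqref{eq:law}, multiplying $T$ by $r$ has the same effect as replacing $f$ by $f_r(\lambda)\triangleq f(r^2\lambda)$, which is again a $k$-step method. We have $r^2\lambda(2)=\lambda(2+\tau)$ with
\[
\tau=\frac{(r^2-1)s_0^2}{\sqrt{dD}}\ge\frac{\sqrt{\theta/12}}{k^2}.
\]
The reproducing property of $K$, the Cauchy--Schwarz inequality and \eqref{eq:growth} give
\[
\|f_r\|_{L^2(\nu_a)}\ge\frac{|f_r(\lambda(2))|}{\sqrt{K(2)}}=\Lambda(\tau)\|f\|_{L^2(\nu_a)}\ge(1+c_1\sqrt\theta)\|f\|_{L^2(\nu_a)},
\]
where $c_1>0$ depends only on $\Theta$. For $t\ge\Theta$ we have $k^3/d=\theta/t\le1$. Then \eqref{eq:moment} with $p=2$ gives $\mathcal E_k\le C_1\sqrt{\theta/t}$ with probability at least $1/2$, for an absolute constant $C_1$. Apply this to $f_r$. If $t\ge C$, then with $P'$-probability at least $1/2$,
\[
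\sqrt{R/\Rb}\ge\big(1-C_1\sqrt{\theta/t}\big)\big(1+c_1\sqrt\theta\big)\ge1+\tfrac12c_1\sqrt\theta .
\]
Since $\Psi(t)\le2\sqrt\theta\le2\sqrt\Theta$, the right side is at least $e^{c\Psi(t)}$. Now \eqref{eq:tilt} completes the proof.
\end{proof}

\section{Results for a Single Step}\label{sec:one}

The constants in Theorem~\ref{thm:main} are conservative for small problems. In the exact setting of~\cite[Theorem 3.1]{duraisamy}, a direct calculation gives much smaller ones.

\begin{theorem}[One Unit Step]\label{thm:one}
Let $k=1$ and $\eta_1=1$. For an integer $j\ge1$, define
\[
B_j\triangleq\sigma^2+\Big(1+\frac{j-1}N\Big)\frac{\|b\|^2(n+5j-4)+\sigma^2(n+3j-3)}N .
\]
Let $j_\delta\triangleq\lceil\log(2/\delta)\rceil$. With probability at least $1-\delta$,
\begin{equation}\label{eq:one}
\ell\le\min_{j\ge1}\Big(\frac{(2j-1)!!}\delta\Big)^{1/j}B_j\le2j_\delta B_{j_\delta}.
\end{equation}
Conversely, $P(\ell\ge c\,j_\delta B_{j_\delta})\ge\delta$ for all $n,N,b,\sigma$ and all $\delta\le c$.
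\end{theorem}

\noindent\emph{Note:} $B_1$ is exactly $\E[\ell]$. The table evaluates both bounds for $n=40$, $N=60$ and $\|b\|=\sigma=1$, one of the examples in~\cite{duraisamy}.
\begin{center}
\begin{tabular}{l|ccc}
$\delta$ & $10^{-2}$ & $10^{-4}$ & $10^{-6}$\\\hline
$\E[\ell]+\sqrt{V/\delta}$ from~\cite{duraisamy} & 36.3 & 341.8 & 3396.6\\
Bound \eqref{eq:one}, with $j=4,7,10$ & 28.7 & 67.8 & 119.2
\end{tabular}
\end{center}

\begin{proof}
Let $s^2\triangleq\|b\|^2+\sigma^2$. Rotate $b$ to the first axis, and let $x$ be the first row of $X$. The initial residual is $r=\|b\|x+\sigma z\sim\mathcal N(0,s^2I_N)$, and it is independent of the other rows. Hence
\[
R=\sigma^2+Z^2+\frac{\|r\|^2\chi_{n-1}^2}{N^2},\qquad Z\triangleq\frac{x^Tr}N-\|b\|,
\]
with $\chi_{n-1}$ independent of $r$. Diagonalizing the form $\|b\|x_i^2+\sigma x_iz_i$ gives $Z=\sum_\pm\alpha_\pm(Q_\pm-N)$. Here $\alpha_\pm=(\|b\|\pm s)/(2N)$, and the $Q_\pm$ are independent $\chi_N^2$ variables.

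By the arithmetic--geometric mean inequality,
\[
\Lp{\chi_N^2}{j}=\prod_{i=0}^{j-1}(N+2i)^{1/j}\le N+j-1 .
\]
The last term of $R$ thus has $L^j$ norm at most $s^2(N+j-1)(n+j-2)/N^2$. For the middle term, the identity $\E[(Q_\pm-N)\varphi(Q_\pm)]=2\E[Q_\pm\varphi'(Q_\pm)]$ gives
\[
\E[Z^{2j}]=2(2j-1)\,\E\big[Z^{2j-2}(\alpha_+^2Q_++\alpha_-^2Q_-)\big].
\]
H\"older's inequality then gives $\Lp{Z^2}{j}\le(2j-1)(\|b\|^2+s^2)(N+j-1)/N^2$. Adding the terms, $\Lp{R}{j}\le B_j$. By \eqref{eq:RG}, $\E[\ell^j]\le(2j-1)!!\,B_j^j$. Markov's inequality and $(2j-1)!!\le\sqrt2(2j/e)^j$ prove \eqref{eq:one}.

For the converse, the cumulants $2^{i-1}(i-1)!\,N$ of $Q_+$ are positive. Therefore
\[
\E[(Q_+-N)^{2j}]\ge\max\{(2j-1)!!\,(2N)^j,\ (2j-1)!\}.
\]
By Jensen's inequality in $Q_-$, $\Lp{Z^2}{j}\ge cs^2j(N+j)/N^2$. The last term of $R$ has norm at least $cs^2(n-1)(N+j)/N^2$. Hence $\Lp{R}{j}\ge cB_j$ and $\Lp{\ell}{j}\ge cjB_j$. Since $B_{2j}\le CB_j$, the Paley--Zygmund inequality gives
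\[
P\big(\ell\ge\tfrac12\Lp{\ell}{j}\big)\ge\tfrac14\big(\Lp{\ell}{j}/\Lp{\ell}{2j}\big)^{2j}\ge e^{-C_2j}
\]
for an absolute constant $C_2$. Take $j=\lfloor\log(1/\delta)/C_2\rfloor$. For $\delta\le c$ this is comparable to $j_\delta$, so $jB_j\ge cj_\delta B_{j_\delta}$.
\end{proof}

\section{Connections to existing work \& Conclusions}\label{sec:conclusions}

The bound of~\cite{duraisamy} has been extended from one unit step to all $k$-step methods at once, and its dependence on the confidence level has been made sharp. The constants in the upper bounds remain explicit. One consequence concerns tuning. By \eqref{eq:uniform}, when $k^3\ll d$ the fixed polynomial that minimizes $\Rb$ is, with high probability, within a factor $1+o(1)$ of the best polynomial for the prompt at hand. This holds even if the latter is chosen with knowledge of $w_1$.

For fixed step sizes, the prediction residual is a Gaussian polynomial of degree $2k+1$. Hypercontractivity~\cite{janson} therefore already bounds $\ell/\E[\ell]$ by a quantity of the form $(C\log(2/\delta))^{2k+1}$. Theorem~\ref{thm:main} replaces this factor by $(1+o(1))\zeta_\delta$ when $k^3\log(1/\delta)\ll d$.

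The closest techniques come from the analysis of numerical algorithms. Deift \& Trogdon~\cite{deift} and Paquette \& Trogdon~\cite{paquette} use the bidiagonal model to obtain concentration, exact distributions and limit theorems for particular Krylov methods. Ding \& Trogdon~\cite{ding} let the number of iterations grow by using local laws~\cite{knowles}, which apply to far more general matrices but have unspecified constants and lose a factor $d^\epsilon$. The use of Chebyshev polynomials, and the scale $d^{1/3}$ for their degree, are familiar from the study of the spectral edge by Feldheim \& Sodin~\cite{feldheim}. The middle regime of \eqref{eq:Psi} reflects the tail of the largest eigenvalue. The test vector in Section~\ref{sec:lower} is in the spirit of Ledoux \& Rider's treatment of that tail~\cite{ledoux}. To our knowledge, the explicit uniform bound on the relative error and the matching lower bound are new.

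Some limitations remain. The design is isotropic and Gaussian. This covers a general covariance only when the steps are preconditioned by its inverse. The lower bound is a worst case over step sizes and noise levels, and a particular stable schedule may concentrate for many more than $d^{1/3}$ steps. For $k^3>d$, the bounds \eqref{eq:moment}--\eqref{eq:down} remain valid, but we do not claim that they match Theorem~\ref{thm:lower}. General covariances and misspecified models are natural next cases.

\section{Appendix}

\subsection{Identities and inequalities}

Items 1--3 are standard facts about Chebyshev polynomials. Proofs of all five items follow.

\begin{enumerate}
\item For every $a>0$, the polynomials $\psi_j=U_j+aU_{j-1}$ are orthonormal for $\nu_a$.

\item If $a\ge1$, $\deg f\le k$ and $f(0)=1$, then $\int f(\lambda(x))^2\nu_a(dx)\ge1/(k+1)$.

\item Each column of $V_l=U_l(\bar J)$ has at most $l+1$ nonzero entries, all of modulus at most $1$.

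\item For integers $j,s\ge1$, $\E[(\chi_j-\sqrt j)^{2s}]\le(2s-1)!!\le s^s$. Moreover, for every integer $i\ge0$ and every $\mu\ge(i+2)/\sqrt j$,
\[
\big|\E[(\chi_{(j-i)_+}-\sqrt j)^s]\big|\le\E[(\mu+G)^s].
\]

\item Let $\mu\ge0$, and let $(\xi_v)$ be finitely many independent variables with $|\E[\xi_v^j]|\le\E[(\mu+G)^j]$ for all $j\ge1$. Let
\[
F=\sum_{v_1,\dots,v_s}c(v_1,\dots,v_s)\,\xi_{v_1}\cdots\xi_{v_s},\qquad|c(v_1,\dots,v_s)|\le1,
\]
where repeated indices are allowed. Suppose that, for any $v_1,\dots,v_{i-1}$, at most $A_i$ values of $v_i$ can be completed to a list with nonzero coefficient. If $\sum_iA_i\le A$, then for even $p\ge2$,
\[
\Lp{F}{p}\le(pA)^{s/2}\exp\Big(2\mu\sqrt{\frac A{ep}}\Big).
\]
\end{enumerate}

\subsection{Proofs}

\subsubsection{Items 1 and 2}
We have $\lambda\,d\nu_a=d\omega$ and $\lambda U_j=\psi_j+a\psi_{j+1}$. Since $\int\psi_0\,d\nu_a=1$, induction gives $\int\psi_j\,d\nu_a=0$ for $j\ge1$. The polynomials satisfy $x\psi_0=\psi_1-a\psi_0$, and $x\psi_j=\psi_{j+1}+\psi_{j-1}$ for $j\ge1$. Consequently $\int x^i\psi_j\,d\nu_a$ is $0$ for $i<j$ and $1$ for $i=j$. As $\psi_j$ is monic, this proves Item 1.

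At $\lambda=0$, the recurrence gives $\psi_j=(-1/a)^j$. Expanding $f$ in the $\psi_j$ and applying Cauchy--Schwarz gives $1\le\sum_{j\le k}a^{-2j}\int f^2d\nu_a$. This proves Item 2.

\subsubsection{Item 3}
By \eqref{eq:free}, the entries of $V_le_{2j}$ are the coefficients of $U_l\phi_j$ in the basis $(\phi_i)$. The product formula $U_lU_j=\sum_{i=0}^{\min(l,j)}U_{l+j-2i}$ and the identity $U_j=\sum_{i=0}^j(-\rho)^i\phi_{j-i}$ give
\[
U_l\phi_j=
\begin{cases}
\sum_{i=0}^l\phi_{l+j-2i}, & j>l,\\[3pt]
\sum_{i=0}^{j-1}\phi_{l+j-2i}+\sum_{i=0}^{l-j}(-\rho)^i\phi_{l-j-i}, & j\le l.
\end{cases}
\]
Each line has $l+1$ distinct terms, and $\rho\le1$. The odd columns follow from the same calculation with $\rho=0$.

\subsubsection{Item 4}
Write $Y=\chi_j$, $m=\sqrt j$ and $M_s=\E[(Y-m)^s]$. Integration by parts gives
\[
\E[(Y^2-m^2)\varphi(Y)]=\E[Y\varphi'(Y)].
\]
Take $\varphi(Y)=(Y-m)^{2s-1}/(Y+m)$, and put $\Upsilon=Y/(Y+m)\in[0,1]$. Then
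\[
M_{2s}=\E\big[2\Upsilon(s-\Upsilon)(Y-m)^{2s-2}\big]\le(2s-1)M_{2s-2}.
\]
So $M_{2s}\le(2s-1)!!$, which is at most $s^s$ by the arithmetic--geometric mean inequality. Next take $\varphi(Y)=(Y-m)^{2s}$, $s\ge0$. This gives
\[
M_{2s+1}=sM_{2s-1}+\frac{2sM_{2s}-M_{2s+2}}{2m},
\]
where the first term is absent for $s=0$. Both $2sM_{2s}$ and $M_{2s+2}$ lie in $[0,(2s+1)!!]$. By induction, $|M_{2s+1}|\le(2s+1)!!/m$. The even and odd bounds together show that $|M_s|\le\E[(j^{-1/2}+G)^s]$ for all $s$.

Now let $j'=(j-i)_+$. If $j'\ge1$, apply this bound to $\chi_{j'}$ and use the binomial theorem. The claim follows with $\mu$ equal to
\[
\sqrt j-\sqrt{j'}+\frac1{\sqrt{j'}}\le\sqrt j-\sqrt{(j'-2)_+}\le\frac{i+2}{\sqrt j},
\]
and $\E[(\mu+G)^s]$ increases with $\mu\ge0$. If $j'=0$, the variable is the constant $-\sqrt j$, and $\sqrt j\le i/\sqrt j\le\mu$.

\subsubsection{Item 5}
Expand $F^p$ as a sum over lists of $ps$ indices. Let the $G_v$ be independent standard normal variables. By independence and Wick's formula,
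\[
\Big|\E\prod_{i=1}^{ps}\xi_{v_i}\Big|\le\E\prod_{i=1}^{ps}(\mu+G_{v_i})=\sum_\pi\mu^{\#\text{singletons of }\pi}\ \mathbf 1\{v_i=v_j\text{ for all }\{i,j\}\in\pi\}.
\]
Here $\pi$ ranges over the partitions of $\{1,\dots,ps\}$ into singletons and pairs.

Fix $\pi$, extend the $A_i$ periodically, and choose the indices in order. The second index of each pair is forced. So the number of contributing lists is at most $\prod_{i\in I}A_i$, where $I$ consists of the first element of each block. For any $\kappa>0$, the inequality $x\le e^{x/e}$ gives
\[
\prod_{i\in I}A_i\le\kappa^{|I|}\exp\Big(\frac{pA}{e\kappa}\Big).
\]
Summing over $\pi$ and using Wick's formula once more,
\[
\E[F^p]\le e^{pA/(e\kappa)}\,\E[(\kappa\mu+\sqrt\kappa\,G)^{ps}]\le e^{pA/(e\kappa)}\big(\kappa\mu+\sqrt{\kappa ps/2}\big)^{ps}.
\]
The choice $\kappa=2A/(es)$ yields
\[
\Lp{F}{p}\le(pA)^{s/2}\Big(1+\frac{2\mu}s\sqrt{\frac A{ep}}\Big)^s\le(pA)^{s/2}\exp\Big(2\mu\sqrt{\frac A{ep}}\Big).
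\]

\end{document}
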